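# How to estimate the cost of making a digraph strongly connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let τ be the least number of edges whose contraction makes a connected digraph with m edges strongly connected. Suppose that the underlying undirected graph is known, but the directions of the edges have to be queried. We prove that τ can be estimated within εm, with probability at least 2/3, from 2^{poly(1/ε)} non-adaptive queries, whatever the size and structure of the graph. The same holds with unknown edge costs in [0,1], and also for shortest paths, T-joins, the Held–Karp bound and planar feedback arc sets. The proof rests on a removal lemma for the small cuts of an arbitrary graph.

## 1. Introduction

Let G = (V, E) be a connected graph with m edges; loops and parallel edges are allowed. Given an orientation of G, a *dicut* is a non-empty cut whose edges all point to the same side. A *covering* is an edge set meeting every dicut, that is, a set whose contraction leaves a strongly connected digraph. For costs d ≥ 0, let τ_d be the minimum cost of a covering, and write τ when d ≡ 1. Frank [12] computed τ_d in polynomial time. His algorithm also proves the following theorem of Lucchesi and Younger [16] and Edmonds and Giles [6].

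**Theorem A.** *The number τ is the maximum number of disjoint dicuts. Moreover, τ_d is the minimum of Σ d(e)x(e) over all x ≥ 0 whose sum on every dicut is at least 1.*

We ask how much of the digraph must be read to determine τ_d approximately. Once G is known, a bounded number of edges turns out to be enough.

**Theorem 1.** *Let G be a connected graph with positive edge weights w, and let 0 < ε < 1. There is a randomized algorithm which, knowing only G, w and ε, selects 2^{O(ε^{−25})} edges and has the following property. For every orientation of G and all costs 0 ≤ d ≤ w, it computes from the directions and costs of the selected edges a number which is within εw(E) of τ_d with probability at least 2/3.*

If G has no bridge, τ_d is also the least cost of a set of edges whose *reversal* gives a strongly connected digraph. Indeed, such a set is a covering. Conversely, the edges of any covering can be redirected so as to give strong connectivity, by the theorem of Boesch and Tindell [1]. So Theorem 1 estimates the distance of an orientation from the strongly connected ones.

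The theorem does not come from inspecting small neighbourhoods. A cycle formed by two directed s–t paths of equal length has τ = m/2. Yet almost everywhere it looks like a directed cycle, for which τ = 0. The algorithm has to query distant edges together, and it must choose them before it sees any direction.

The tool for this is a removal lemma (Theorem 3). It says that every graph carries a single fractional packing of small cuts which gives constant mass to every pattern occurring on linearly many disjoint small bonds. From it we derive an estimation theorem for linear programs of cut covering type (Theorem 2), of which Theorem 1 is a special case.

The setting is the *orientation model* of Halevy, Lachish, Newman and Tsur [15], surveyed in [17]. Strong connectivity was one of its motivating examples. The closest earlier results known to me are the following two.

- Chakraborty, Fischer, Lachish, Matsliah and Newman [3] gave a constant-query test for the existence of a directed s–t path. It separates distance 0 from distance εm, but does not estimate the distance. In general, estimation is strictly harder than testing [9].
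- Fischer, Goldhirsh and Lachish [10] estimated the distance to satisfying a monotone read-once formula with exp(poly(1/ε)) queries. For And/Or formulas this is the s–t problem on two-terminal series-parallel graphs.

I know of no published constant-query test for strong connectivity on arbitrary graphs, nor of a constant-query estimator on arbitrary graphs for either problem.

Several ingredients are borrowed. The repeated shortening of cuts in §4 is analogous to the shortening of cycles in planar graphs by Czumaj, Monemizadeh, Onak and Sohler [5]. In §§5–6 we use an exponential penalty as in [19], the conditional gradient method [13], and local simulation as in Parnas and Ron [18]. Carenini and Seth [2] recently used a penalized objective to pass from testing to estimation for dense graphs. An early example of estimating a network optimum by sampling is the spanning tree algorithm of [4].

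## 2. Cut covering programs

Every edge has two *darts* a and ā, its two possible directions. We write w(a) for the weight of the edge of a. For X ⊆ V, the *cut* δ(X) is the set of edges with exactly one end in X, and δ⁻(X) is the set of darts entering X. The symmetric difference of two cuts is a cut. We call δ⁻(X) a *bond* if δ(X) is a minimal non-empty cut, that is, if X and V − X are non-empty and induce connected subgraphs.

A *cocycle* is a non-empty set C of darts, on distinct edges, for which some potential π: V → ℤ rises by 1 along each dart of C and takes equal values at the ends of every other edge. We regard a circulation as a function on darts with z(ā) = −z(a). The following facts are standard.

(2.1) *A non-empty set C of darts on distinct edges is a cocycle if and only if every circulation has sum 0 on C. Every cocycle is a disjoint union of bonds.*

Fix a labelling ℓ of the darts by −1, 0, 1, and a set Γ ⊆ ℤ, possibly empty, which is closed under addition. A cocycle is *required* if the sum of its labels is not in Γ. By (2.1), every required cocycle contains a required bond.

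Let Q be either the set of all functions from the darts to [0,1], or the set of those with x(a) = x(ā) for all a. We call the second choice the *symmetric* case. A vector x ∈ Q is *feasible* if x(B) ≥ 1 for every required bond B. It then satisfies x(C) ≥ 1 for every required cocycle C.

Scale the weights so that w(E) = 1. For dart costs c(a) ∈ [0,1] put

⟨c, x⟩ = Σ_a w(a)c(a)x(a),  OPT(c) = min {⟨c, x⟩ : x feasible}.

Since x ≡ 1 is feasible, OPT(c) ≤ 2.

**Theorem 2.** *Let 0 < ε < 1. There is a randomized algorithm which, knowing G, w, ℓ, Γ, Q and ε, selects 2^{O(ε^{−25})} edges and has the following property. For every c with values in [0,1], it computes from the values of c on the darts of the selected edges a number which is within ε of OPT(c) with probability at least 2/3.*

**Proof of Theorem 1 from Theorem 2.** Scale w and d so that w(E) = 1. Take Γ = ∅ and the non-symmetric Q. For each edge e, give cost 0 to the dart which agrees with the orientation, and cost d(e)/w(e) to the other one. We may put x = 1 on the agreeing darts. The constraints which remain say that the other variables have sum at least 1 on every dicut. Hence OPT(c) = τ_d by Theorem A. ∎

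(2.2) **Corollary.** *Let G be a known connected graph with known positive weights w, and let the unknown lengths satisfy 0 ≤ d ≤ w. Each of the following can be estimated within εw(E), with probability at least 2/3, from 2^{O(ε^{−25})} non-adaptive queries:*

(a) *the length of a shortest path between given vertices s and t, where the two darts of an edge may have different lengths;*

(b) *the minimum length of a T-join, for a given vertex set T of even size;*

(c) *the Held–Karp bound of the shortest path metric;*

(d) *if G is planar, the minimum length of a feedback arc set of an unknown orientation.*

**Proof.** (a) Label the darts of a fixed s–t path by 1, their reverses by −1, and all other darts by 0. Let Γ be the non-positive integers. The required bonds are those which enter a set containing t and not s. So the program is the cut formulation of the shortest path problem.

(b) Label both darts of each edge of a fixed T-join by 1, and all other darts by 0. Take Γ = 2ℤ, the symmetric Q, and c(a) = d(a)/(2w(a)). The required bonds are the minimal T-cuts. By Edmonds and Johnson [7], the minimum fractional cover of the T-cuts has the length of a shortest T-join.

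(c) Use the same Q and c with Γ = ∅. The Held–Karp bound is the minimum of Σ d(e)x(e) over all x ≥ 0 with sum at least 2 on every non-empty cut [14]. This equals 2·OPT(c).

(d) Apply Theorem 1 to a planar dual, whose coverings are the feedback arc sets of G. ∎

## 3. Bundles

In §4 we shall shorten small bonds by gluing pairs of their edges together. The next lemma provides places where this can be done without destroying too many other bonds. We say that a cut δ(X) *splits* an edge set K if the edges of K have ends both in X and in V − X. In particular, a cut splits every set that it meets.

(3.1) **Lemma.** *For every k ≥ 3 there is a number N_k = 2^{O(k³)} with the following property. Every connected graph H without cuts of size 1 or 2 has a family of edge sets, called* bundles, *each of size between 2 and k, such that*

(a) *every non-empty cut of size at most k contains a bundle;*

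(b) *every cut of size at most k splits at most N_k bundles.*

**Proof.** Let E denote the edge set of H. For 1 ≤ j ≤ k define

s_j = 2^{k−j}k,  y_1 = 3s_1²,  y_j = 2^k(y_{j−1} + k) for j ≥ 2.

Thus y_k = 2^{O(k²)}. Let K ⊆ F ⊆ E with |K| = j, where 1 ≤ j ≤ k. Call K *free in F* if for every set Y of at most y_j edges there is a cut C of H with

(3.2)  K ⊆ C ⊆ F,  |C| ≤ s_j,  (C − K) ∩ Y = ∅.

**Claim 1.** *Every non-empty F ⊆ E contains an edge e such that {e} is not free in F.*

*Proof.* This is a standard effective resistance argument. Contract E − F. The resulting graph has either one vertex or minimum degree at least 3. So its circulation space, viewed in ℝ^F through a reference orientation, has dimension at least |F|/3. The orthogonal projection onto this space therefore has a diagonal entry of at least 1/3, say at e. The corresponding column z is a circulation with ‖z‖² = z_e ≥ 1/3.

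If C ⊆ F is a cut containing e, a signed sum of the entries of z on C vanishes. By the Cauchy–Schwarz inequality,

Σ_{f∈C−e} z_f² ≥ z_e²/|C|.

If {e} were free in F, we could choose, one after another, 2s_1 + 1 such cuts of size at most s_1, pairwise meeting only in e. Then z_e = ‖z‖² > 3z_e², a contradiction. ∎

By Claim 1 we can order the edges as e_1, e_2, … so that {e_i} is not free in F_i = {e_i, e_{i+1}, …}. A *bundle with leader e_i* is a set which is minimal among those that contain e_i and are free in F_i. Its size is between 2 and k, and its leader is its first edge.

A non-empty cut of size at most k with first edge e_i is itself free in F_i. This proves (a).

**Claim 2.** *Each edge is the leader of at most y_k^k bundles.*

*Proof.* Consider a set K′ with e_i ∈ K′ ⊆ F_i and |K′| < k which is not free in F_i. Fix a set Y(K′) witnessing this. Suppose that K is a bundle with leader e_i which contains K′. The y_j increase and the s_j decrease, so there is a cut C satisfying (3.2) for K and Y(K′), and it is small enough for K′. By the choice of Y(K′), the set C − K′ meets Y(K′). Hence K − K′ meets Y(K′).

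So every bundle with leader e_i arises from {e_i} by repeatedly adding an element of Y(K′) to the current set K′, until the set becomes free. There are fewer than k steps, with at most y_k choices in each. ∎

To prove (b), put

p = 2^{k+1}(y_k + 2) + 2k,  N_k = y_k^k · k · k! · p^k.

Suppose that a cut D = δ(X) with |D| ≤ k splits more than N_k bundles. By Claim 2, more than k!·p^k of them have distinct leaders and the same size j ≥ 2. By the sunflower lemma [8], there are p of these whose pairwise intersections all equal one set Z. Discard the at most k bundles whose leader is in Z, and the at most k bundles K for which K − Z meets D.

At least 2^{k+1}(y + 2) bundles remain, where y = y_{j−1}. We shall find one of them, K_1, with leader e_i say, and a proper subset K′ of K_1 containing e_i, such that:

(3.3) *For every Y with |Y| ≤ y there is a cut C ⊆ F_i with |C| ≤ 2s_j and C ∩ (Y ∪ K_1) = K′.*

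Since 2s_j = s_{j−1}, this makes K′ free in F_i, contrary to the minimality of K_1.

*Case 1: Z ≠ ∅.* Let K_1 be the remaining bundle with the earliest leader, and let K′ = K_1 − Z. Given Y, choose another remaining bundle K_2 such that K_2 − Z misses Y. Put Y′ = Y ∪ K_1. As |Y′| ≤ y_j, there are cuts C_1 and C_2 satisfying (3.2) for K_1 and K_2 respectively, with Y′ in place of Y. Both lie in F_i, and

C_1 ∩ Y′ = K_1,  C_2 ∩ Y′ = Z.

So C_1 △ C_2 satisfies (3.3).

*Case 2: Z = ∅.* The remaining bundles miss D. Each of them therefore has an edge inside X and an edge inside V − X. Keeping at least half of them, and exchanging X with V − X if necessary, we may assume that all their leaders lie inside X.

For every cut C fix a set U with C = δ(U), and put C° = δ(U ∩ X). The cut C° consists of the edges of C inside X together with a subset of D. Call this subset the *trace* of C.

For each of our bundles K there is a set T(K) ⊆ D with this property: for every Y′ with |Y′| ≤ y + k, some cut of trace T(K) satisfies (3.2) for K and Y′. Otherwise each of the at most 2^k possible traces would be excluded by some Y′. The union of these sets has at most y_j elements and would show that K is not free.

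At least y + 2 of the bundles have the same set T(K) = T. Let K_1 be the one among them with the earliest leader, and let K′ consist of its edges inside X. Given Y, choose another of them, K_2, which misses Y. Put Y′ = Y ∪ K_1, and take cuts C_1 and C_2 of trace T satisfying (3.2) for K_1 and K_2 and the set Y′. Then

C_1 ∩ Y′ = K_1,  C_2 ∩ Y′ = ∅.

The traces cancel in the cut C_1° △ C_2°, which thus consists of the edges of C_1 △ C_2 inside X. This cut satisfies (3.3).

This completes the proof of Lemma (3.1). ∎

## 4. A removal lemma for cuts

A *k-cocycle* is a cocycle of k darts, listed in some order (a_1, …, a_k). A *k-bond* is defined likewise. A *packing* is a non-negative function λ on such lists for which, for every edge e, the lists using e have total value at most w(e). Write |λ| for the sum of all its values.

A *pattern* is a sequence A = (A_1, …, A_k) of sets of darts. A k-cocycle *fits* A if a_i ∈ A_i for all i. For a packing μ, let μ(A) be the total value of the k-cocycles which fit A.

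**Theorem 3.** *There is a non-decreasing sequence M_k = 2^{O(k⁴)} with the following property. Let G be a connected graph with positive edge weights of total at most 1, and let k ≥ 1. There is a packing μ of k-cocycles, depending only on G, w and k, such that*

μ(A) ≥ (|λ|/M_k)^{k²}

*for every pattern A and every packing λ of k-bonds which all fit A.*

**Proof.** We use induction on k, with M_1 = M_2 = 2. Write α = |λ|, so that α ≤ 1. The 1-bonds are the darts of bridges, and for k = 1 we give each such dart half its weight.

Let k ≥ 2. No k-bond uses a bridge, and a cocycle of a contraction of G is a cocycle of G. We may therefore contract all bridges.

Call two darts *equivalent* if every circulation takes the same value on both. As there are no bridges, no dart is equivalent to its reverse. By (2.1), distinct darts a and b are equivalent exactly when {a, b̄} is a bond. The equivalence classes come in opposite pairs, and the edges of such a pair form a *series class*. If w(R) is the total weight of a dart class R, then Σ_R w(R) ≤ 2.

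*The case k = 2.* For distinct darts a, b of a class R, put

μ(a, b̄) = w(a)w(b)/(4w(R)).

An edge can occur in two positions and two directions, so μ is a packing.

Let α_R be the λ-value of the bonds (a, b̄) with a, b ∈ R. Let f(a) and g(b) be the two marginals of this part of λ. Then f(a) + g(a) ≤ min(w(a), α_R) for all a ∈ R. Consequently

Σ_{a≠b} f(a)g(b) ≥ α_R² − ¼ Σ_a (f(a) + g(a))² ≥ α_R²/2.

If a ≠ b and f(a)g(b) > 0, then (a, b̄) fits A. By the Cauchy–Schwarz inequality,

μ(A) ≥ Σ_R α_R²/(8w(R)) ≥ α²/16 ≥ (α/2)⁴.

*The case k ≥ 3: reduction of the series classes.* Contract all but one edge of each series class, and give that edge the weight of the whole class. The resulting graph H has no cut of size 1 or 2. Its darts correspond to the dart classes of G.

By (2.1), a k-cocycle of H becomes a k-cocycle of G when each of its darts is replaced by any member of the corresponding class. Conversely, a k-bond of G uses each series class at most once, because it is minimal and k ≥ 3. Its image is a cocycle of H. It is even a bond of H, since a smaller cocycle inside it would give a smaller cocycle inside the original bond.

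Below we construct a packing μ_H in H. We obtain μ from μ_H by replacing each dart R, independently, by a ∈ R with probability w(a)/w(R). Clearly μ is a packing in G.

Let A′_i be the set of classes R with w(R ∩ A_i) ≥ (α/4k)w(R). Then

(4.1)  μ(A) ≥ (α/4k)^k μ_H(A′).

The bonds whose i-th dart lies in a class outside A′_i have λ-value at most Σ_R (α/4k)w(R) ≤ α/2k. Discard these bonds for every i. The images of the others form a packing λ′ of k-bonds of H which fit A′, and |λ′| ≥ α/2.

*Gluing.* Take the bundles of H given by Lemma (3.1). For each bundle, number the ordered pairs of darts lying on two distinct edges of it. There are at most 4k² such pairs. Let L be the least power of 2 which is at least 8k²N_k. Perform the following experiment, which does not depend on A or λ.

1. Choose two distinct positions i, j ∈ {1, …, k} uniformly at random.
2. Give every bundle an independent uniform label from {1, …, L}. If the label is the number of one of its pairs, the bundle *proposes* that pair.
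3. *Accept* every proposed pair which shares no edge with another proposed pair.
4. For every accepted pair (a, b), identify the tails of a and b, and identify their heads. Then delete the edge of b, and give the edge of a the weight min(w(a), w(b)). Call this edge *glued*.

The resulting graph H* is connected and has total weight at most 1. Let μ* be its packing of (k−1)-cocycles given by the induction hypothesis, with positions indexed by {1, …, k} − {j}.

Keep only those cocycles whose i-th dart is the first member a of an accepted pair (a, b), and which use no other glued edge. In each of them insert b at position j. The result is a k-cocycle of H. Indeed, the potential pulls back to H, and each deleted edge has the same potential difference as its glued partner. By the choice of weights in step 4, we obtain a packing in H. Let μ_H be its expectation.

To estimate μ_H(A′), fix for each k-bond B of H a bundle K(B) contained in its edge set. Call B = (a_1, …, a_k) *lucky* if K(B) proposes (a_i, a_j) and no other bundle split by B proposes anything. The first event has probability at least 1/(k²L). Given it, the second fails with probability at most N_k·4k²/L ≤ 1/2. So B is lucky with probability at least q = 1/(2k²L).

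Suppose that B is lucky. Every bundle meeting B is split by B. Hence the pair (a_i, a_j) is accepted, and no other accepted pair meets B. Moreover, every identification joins two vertices on the same side of B. Both sides stay connected, as each deleted edge is parallel to one that remains. Thus B − a_j is a (k−1)-bond of H*.

Define a pattern A* in H* as follows. The set A*_i consists of the darts a ∈ A′_i for which there is an accepted pair (a, b) with b ∈ A′_j. For h ≠ i, j, the set A*_h consists of the darts of A′_h which lie on edges of H* that are not glued.

The shortened lucky bonds fit A*. With their λ′-values they form a packing λ* in H*, because a lucky bond which uses one edge of an accepted pair uses both. Furthermore, E|λ*| ≥ qα/2.

Every cocycle of H* which fits A* is kept, and extends to a cocycle which fits A′. By the induction hypothesis and Jensen's inequality,

μ_H(A′) ≥ E μ*(A*) ≥ (qα/(2M_{k−1}))^{(k−1)²}.

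Put M_k = 2M_{k−1}/q. Then M_k ≥ 4k and M_k = 2^{O(k⁴)}. Since k + (k−1)² ≤ k², the theorem follows from (4.1). ∎

## 5. Replacing the constraints by a penalty

We return to the setting of Theorem 2. Put

r = ⌈107/ε⌉,  θ = 1/r.

For 1 ≤ k ≤ r, let μ_k be the packing given by Theorem 3. Let μ be the restriction of (μ_1 + … + μ_r)/r to the required cocycles. It is a packing, so |μ| ≤ 1, and it does not depend on c. Define

α = r^{−3}(4r²)^{−r},  γ = r^{−1}(α/M_r)^{r²}.

The next lemma says that a vector which nearly satisfies almost all constraints, as measured by μ, can be made feasible at small cost.

(5.1) **Lemma.** *Let x ∈ Q. If the cocycles C with x(C) < 1 − θ have total μ-value less than γ, then OPT(c) ≤ ⟨c, x⟩ + 10θ.*

**Proof.** Round the entries of x up to multiples of θ², obtaining x̂ ∈ Q. Call a required bond B *deficient* if |B| ≤ r and x̂(B) < 1 − θ. Fix an order on the darts of each deficient bond, and take a packing λ of deficient bonds with |λ| maximum.

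We claim that |λ| < θ². Colour each dart a by the pair (x̂(a), ℓ(a)). There are at most 4r² colours. If |λ| ≥ θ², then for some k ≤ r the deficient k-bonds with one particular sequence of colours have λ-value at least α. Let A be the pattern formed by the corresponding colour classes. Every cocycle C which fits A is required and has x(C) ≤ x̂(C) < 1 − θ. By Theorem 3, these cocycles have μ-value at least γ, a contradiction.

Let F be the set of edges whose weight is used up by λ. Then w(F) ≤ r|λ| ≤ θ. By the maximality of λ, the set F meets every deficient bond. Define x′ ∈ Q by

x′(a) = 1 if the edge of a is in F,

x′(a) = min(1, (1 + 2θ)x̂(a) + θ) otherwise.

Let B be a required bond. If x′ equals 1 on some dart of B, then x′(B) ≥ 1. Otherwise B misses F, so it is not deficient, and

x′(B) = (1 + 2θ)x̂(B) + θ|B|.

If |B| > r, the second term is at least 1. If |B| ≤ r, the first term is at least (1 + 2θ)(1 − θ) ≥ 1. So x′ is feasible.

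Outside F we have x′ ≤ x + 4θ. The darts have total weight 2, and hence ⟨c, x′⟩ ≤ ⟨c, x⟩ + 8θ + 2w(F). ∎

Put β = r ln(2r/γ). Since ln M_r = O(r⁴), we have β = O(r⁷). Define a convex function on Q by

Φ(x) = ⟨c, x⟩ + θ Σ_C μ(C) exp(β(1 − x(C))).

(5.2) **Lemma.** *OPT(c) − 10θ ≤ min_{x∈Q} Φ(x) ≤ OPT(c) + θ.*

**Proof.** At a feasible x every exponential is at most 1. This gives the upper bound. For the lower bound take any x ∈ Q. If Lemma (5.1) applies, then Φ(x) ≥ ⟨c, x⟩ ≥ OPT(c) − 10θ. If it does not, then Φ(x) ≥ θγ·exp(βθ) = 2 ≥ OPT(c). ∎

## 6. Improving a fractional covering

We now minimize Φ approximately, in a bounded number of rounds. In each round an edge consults only boundedly many other edges. Put

S = ⌈(rβ·exp β)²⌉,  η = θ/(βr)²,  t₀ = ⌈(2/η) ln(3r)⌉.

The partial derivative of Φ with respect to x(a) is w(a)g(a), where

g(a) = c(a) − θβ Σ_{C∋a} (μ(C)/w(a)) exp(β(1 − x(C))).

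A *sample at the edge e* is drawn as follows. Each cocycle C using e is chosen with probability μ(C)/w(e), and with the remaining probability the sample is empty. This is possible because μ is a packing.

Given S independent samples at e, and a dart a of e, let ĝ(a) be the average over these samples of

c(a) − θβ·exp(β(1 − x(C))) if the sample C contains a,

c(a) otherwise.

Each term has mean g(a) and lies in an interval of length at most β·exp β. Hence

(6.1)  E|ĝ(a) − g(a)| ≤ β·exp(β)/√S ≤ θ.

Start with x⁰ ≡ 1. Given x^t, draw fresh samples at every edge and form ĝ at the point x^t. Choose v ∈ Q minimizing ⟨ĝ, v⟩. This is done separately on each edge, with a fixed rule for ties. Put

(6.2)  x^{t+1} = (1 − η)x^t + ηv.

(6.3) **Lemma.** *With probability at least 5/6, |Φ(x^{t₀}) − OPT(c)| ≤ 104θ.*

**Proof.** A cocycle with positive μ-value has at most r darts. So one round changes each exponent in Φ by a number u with |u| ≤ βηr ≤ 1. We use exp u ≤ 1 + u + u², the equality (βηr)² = ηθ, and the fact that the penalty term is at most Φ. This gives

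Φ(x^{t+1}) ≤ Φ(x^t) + η⟨g, v − x^t⟩ + ηθΦ(x^t).

Let x* minimize Φ on Q. By convexity, ⟨g, x* − x^t⟩ ≤ Φ(x*) − Φ(x^t). By the choice of v,

⟨g, v − x*⟩ ≤ ⟨g − ĝ, v − x*⟩ ≤ Σ_a w(a)|g(a) − ĝ(a)|.

By (6.1), the expectation of the last sum is at most 2θ. Together with Lemma (5.2), we obtain

E Φ(x^{t+1}) ≤ (1 − η(1 − θ)) E Φ(x^t) + η(OPT(c) + 3θ).

Since Φ(x⁰) ≤ 3 and OPT(c) ≤ 2, it follows that

E Φ(x^{t₀}) ≤ (OPT(c) + 3θ)/(1 − θ) + 3·exp(−ηt₀/2) ≤ OPT(c) + 9θ.

By Lemma (5.2), the random variable Φ(x^{t₀}) − OPT(c) + 10θ is non-negative. Its mean is at most 19θ. By Markov's inequality it is at most 114θ with probability at least 5/6. ∎

**Proof of Theorem 2.** It remains to estimate Φ(x) for x = x^{t₀}. In one *trial*, choose an edge e with probability w(e), and let a and ā be its darts. Also choose a cocycle C with probability μ(C), or no cocycle with probability 1 − |μ|. Record

(6.4)  c(a)x(a) + c(ā)x(ā) + θ·exp(β(1 − x(C))),

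omitting the last term if no cocycle was chosen.

Given x, this number has mean Φ(x) and lies between 0 and β·exp β. By Chebyshev's inequality, the average of S independent trials is within 3θ of Φ(x) with probability at least 8/9. By Lemma (6.3), it is within 107θ ≤ ε of OPT(c) with probability at least 1 − 1/6 − 1/9 > 2/3.

Finally we count the queries. The trials involve at most (r + 1)S edges. The values of x^{t+1} on an edge e are determined by c on e, and by x^t on e and on the at most rS edges occurring in the samples at e in that round. Tracing this back through the t₀ rounds, we find that the output depends on the costs of at most

(r + 1)S(1 + rS)^{t₀}

edges. The samples and trials are drawn without reference to c, so these edges can be listed before any query is made. As ln S = O(r⁷) and t₀ = O(r^{17} log r), their number is 2^{O(ε^{−25})}. ∎

## 7. Formal description of the algorithm

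*Step 0. (Preparation.)* From G, w, ℓ, Γ and ε, construct the packing μ of §5.

*Step 1. (Selection.)*

1.0 Draw the edges and cocycles of the S trials. Let E_{t₀} be the set of all edges which occur in them.

1.1 For t = t₀ − 1, …, 0, draw S samples at every edge of E_{t+1}. Let E_t consist of E_{t+1} and all edges of these samples.

*Step 2. (Queries.)* Read c on the darts of E_0.

*Step 3. (Evaluation.)*

3.0 Put x⁰ = 1 on the darts of E_0.

3.1 For t = 0, …, t₀ − 1, compute x^{t+1} on the darts of E_{t+1} by (6.2), using the samples drawn for that value of t.

3.2 Output the average of (6.4) over the trials.

**Remark 1.** The theorems count queries only. For fixed ε and rational w, however, the packings μ_k can be constructed in polynomial time. Freeness can be decided by exhaustive search. The labels in §4 need only be pairwise independent, so the gluing experiment has a sample space of polynomial size. The depth of the recursion is bounded.

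**Remark 2.** If τ ≥ εm, sampling also produces an actual dicut. Take w ≡ 1/m. By Theorem A there are at least εm disjoint bonds which agree with the orientation. At most εm/2 of them have more than 2/ε edges. So for some k ≤ 2/ε, at least ε²m/4 of them have exactly k edges. Apply Theorem 3 with every A_i equal to the set of agreeing darts. Draw 2^{O(ε^{−6})} cocycles from each μ_k with k ≤ 2/ε. With probability at least 2/3 one of them agrees with the orientation, and so contains a dicut.

**Remark 3.** Theorem 1 does not extend to the general setting of Edmonds and Giles. Consider edge sets which meet every dicut *twice*. A directed cycle has no dicut, so the empty set will do. After one edge is reversed, all m edges are needed. Distinguishing these two cases takes Ω(m) queries.

Nor can strong connectivity be replaced by 2-edge-connectivity of the digraph. An orientation of a large toroidal grid is 2-edge-connected exactly when it is Eulerian, and this property cannot even be tested with a bounded number of queries [11].
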